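# Where May a Teacher Be Incomplete? Automata Learning without Validity Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

An incomplete teacher may leave membership queries blank, and learners for such teachers generally rely on a Validity query to know when to stop. We ask where the blanks may lie if a deterministic learner can only compare finitely many rows of the infinite observation table at a time. Call a set $B$ *pump-bounded* if, for all strings $x$ and $y\neq\varepsilon$, the chains $xe, xye,\dots,xy^ie$ inside $B$ have length bounded independently of $e$. We prove that row comparisons guarantee termination, for all regularly separable teachers with blanks in $B$, exactly when $B$ is pump-bounded. A *Conflict* query on pairs of rows is then enough. For unrestricted blanks, Validity cannot be weakened: any finitely refutable query that guarantees termination, and can be posed to a finitely modified teacher, simulates it. Finally, suppose that some strongly connected $n$-state DFA is valid. Given the pump bound, Conflict queries find a minimum-size separator in time polynomial in $n$, the alphabet size, and that bound. Validity queries need time $2^{\Omega(\sqrt n)}$, even for a constant bound.

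**2012 ACM Subject Classification** Theory of computation → Active learning

**Keywords and phrases** Finite Automata, Incomplete Teachers, Termination, Apartness

## 1 Introduction

Active automata learning builds a model of a system by asking questions about it. In Angluin's framework [2], a Learner asks a Teacher whether given strings belong to a language and whether a conjectured automaton is correct. Moeller, Wiener, Solko-Breslin, Koch, Foster, and Silva [16] study an *incomplete* Teacher (iMAT), who holds disjoint sets $L_+$ and $L_-$ and answers $\Box$ ("blank") on all other strings. The Learner seeks a smallest DFA separating the two sets. It knows when to stop because it can ask a Validity query, which tests a whole hypothesis against everything the Teacher knows.

That is a lot to ask of a Teacher. Moeller et al. therefore propose a Distinguish query, which compares just two rows of the infinite observation table. They prove that it suffices when $L_+$ and $L_-$ are finite and show that their procedure can diverge otherwise. They leave open whether any query weaker than Validity guarantees termination.

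If there are no blanks, comparing rows is enough, by the Myhill-Nerode theorem. So blanks are the obstacle, and it is natural to ask which ones. *On which strings may a Teacher be blank, if a Learner that only compares rows is to terminate?*

One might expect the answer to depend on how many blanks there are. In fact, the Teacher may be blank on all strings of 99% of the lengths without harm, whereas allowing arbitrary blanks inside $a^*$ defeats every such Learner. What matters is whether the blanks can be pumped.

Throughout, Learners are deterministic and Teachers have a regular separator. After fixing the model (Section 2), we make the following contributions:

1. We introduce *pump-bounded* sets (Section 3). On these sets, a Conflict query on pairs of strings simulates Validity, and so yields a minimum-size separator (Sections 4 and 5).
2. We prove the converse: on any other set, no queries comparing finitely many rows guarantee termination. We also find the corresponding sets for Distinguish and for a known bound on the number of states (Section 6).
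3. We answer the open question of [16] negatively for queries that are finitely refutable and can be posed to a finitely modified Teacher. The second condition cannot be dropped (Section 6.1).
4. We show that Conflict can be exponentially faster than Validity when the blanks are pump-bounded and a strongly connected separator exists (Section 7).

## 2 The iMAT Framework

### 2.1 Strings, Automata, and Teachers

Fix a nonempty alphabet $\Sigma$ with $k$ letters. DFAs $(Q,\Sigma,\delta,q_0,F)$ are complete and have no unreachable states, and we extend $\delta$ to strings. We write $H(w)\in\{+,-\}$ for the verdict of a DFA or language $H$ on $w$.

A *Teacher* is a map $t\colon\Sigma^*\to\{+,-,\Box\}$, with $L_+=t^{-1}(+)$ and $L_-=t^{-1}(-)$. A string $w$ is *known* if $t(w)\ne\Box$ and *blank* otherwise. A DFA or language is *valid* for $t$ if it agrees with $t$ on every known string, and $t$ is *separable* if some DFA is valid for it. For $B\subseteq\Sigma^*$, let $\mathcal T(B)$ be the set of separable Teachers whose blanks all lie in $B$.

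A Learner may always ask a **Membership** query, which returns $t(w)$ for a chosen $w$.

### 2.2 Tests and Tolerance

The other queries of [16] share one feature: a failure is witnessed by finitely many labels.

▶ **Definition 1** (Test). *A* test *is a set of finite partial maps $\Sigma^*\rightharpoonup\{+,-,\Box\}$, called* violations. *A Teacher* passes *the test, and answers None, if it extends no violation. Otherwise it returns any violation that it extends. A* query system *is a countable set of tests.*

For example, the violations of **Validity**$(H)$ give a single string $w$ the label opposite to $H(w)$.

The *row* of a string $u$ is the map $e\mapsto t(ue)$. The next definition allows a Learner to search finitely many rows for any chosen columns.

▶ **Definition 2** (Row test). *A* row test *consists of finite sets $U,E\subseteq\Sigma^*$ and a set $\Pi$ of patterns $U\to\{+,-,\Box\}$. It asks for a suffix $e\notin E$ such that $u\mapsto t(ue)$ belongs to $\Pi$. The corresponding violation consists of the labels of the strings $ue$, for $u\in U$.*

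We single out two row tests on pairs.

**Distinguish**$(E,u,v)$: find $e\notin E$ with $t(ue)\ne t(ve)$. This is the query of [16].

**Conflict**$(u,v)$: find $e$ with $\{t(ue),t(ve)\}=\{+,-\}$. A blank conflicts with nothing.

▶ **Definition 3** (Tolerance). *A query system* tolerates *$B$ if some Learner, using its tests and Membership, halts with a valid DFA on every Teacher in $\mathcal T(B)$, whichever violations are returned.*

The Learner may depend on $B$. Our lower bounds allow it to be any deterministic strategy, computable or not, and to return a valid DFA of any size. Validity tolerates $\Sigma^*$, since the Learner can try all DFAs in order of size.

## 3 Pump-Bounded Sets

▶ **Definition 4** (Pump-bounded). *A set $B\subseteq\Sigma^*$ is* pump-bounded *if there is a nondecreasing function $r\colon\mathbb N\to\mathbb N$, its* pump bound, *such that for all strings $x,y,e$ with $y\ne\varepsilon$,*
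$$xy^ie\notin B\quad\text{for some } 0\le i\le r(|xy|).$$

Only finitely many pairs $(x,y)$ have a given total length. So $B$ fails to be pump-bounded exactly when, for some fixed $x$ and $y\neq\varepsilon$, it contains arbitrarily long chains $xe,xye,\dots,xy^de$. The suffix $e$ may vary with $d$.

▶ **Example 5.**

1. Let $B_2$ be the set of strings whose length is a power of two. It has pump bound $2$, since no three distinct powers of two form an arithmetic progression.
2. For $0<\gamma<1$, take all strings whose length $m$ satisfies $m\sqrt2 \bmod 1\ge\gamma$. These lengths have density $1-\gamma$, yet $r(n)=4\lceil1/\gamma\rceil^2n$ is a pump bound. Indeed, let $p=|y|$. Dirichlet's theorem gives $1\le q\le\lceil1/\gamma\rceil$ such that the distance $\eta$ from $qp\sqrt2$ to the nearest integer $h$ is below $\gamma$. From $|2q^2p^2-h^2|\ge1$ we get $\eta\ge1/(4qp)$. Steps of size $\eta$ around the circle therefore enter $[0,\gamma)$ within $4qp$ steps, and each step uses $q$ copies of $y$.
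3. By the pumping lemma, a pump-bounded set contains no infinite regular language. The converse fails. The set $\{a^ib^j\mid j\le i\le 2j\}$ has no infinite regular subset, but it contains the chains $a^i(a^jb^j)$ for $0\le i\le j$.

▶ **Theorem 6** (Main theorem). *For every $B\subseteq\Sigma^*$, the following are equivalent:*

1. *$B$ is pump-bounded.*
2. *Conflict queries tolerate $B$.*
3. *The system of all row tests tolerates $B$.*

*When they hold, an algorithm given a pump bound finds a minimum-size valid DFA using Membership and Conflict.*

That (2) implies (3) is immediate. Theorem 8 shows that (1) implies (2), and Theorem 13 shows that (3) implies (1).

## 4 Check: Validity from Conflict Queries

An observation table represents each state by one access string. A single blank can then hide a disagreement between two rows. We instead give each state several access strings, chosen so that they cannot all be blank in the same column.

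Let $H$ be a DFA with $n$ states. Following [6], call a state a *kernel* state if infinitely many strings reach it. Successors of kernel states are kernel states. Let $P$ be the finite set of strings that reach non-kernel states, and let
$$I=(\{\varepsilon\}\cup P\Sigma)\setminus P.$$
Strings in $I$ reach kernel states, and every string outside $P$ has a prefix in $I$. If $H$ is strongly connected, then $P=\varnothing$ and $I=\{\varepsilon\}$.

A kernel state $q$ has an access string of length at least $n$, whose first $n$ letters traverse a loop. Hence we can choose $x_q,y_q,z_q$ with $y_q\ne\varepsilon$, $|x_qy_q|\le n$ and $|z_q|<n$, such that every string $x_qy_q^iz_q$ reaches $q$. Put
$$U_q=\{x_qy_q^iz_q\mid 0\le i\le r(n)\}.$$
If the blanks of $t$ have pump bound $r$, then Definition 4, applied to the suffix $z_qe$, gives:

$$\text{for every kernel state } q \text{ and every } e,\text{ some } u\in U_q \text{ has } t(ue)\neq\Box. \tag{$*$}$$

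The procedure is shown in Figure 1. It asks at most $kn(r(n)+1)^2+|I|(r(n)+1)$ Conflict queries.

```
1. Ask Membership for every string in P and in every U_q.
   If H misclassifies a known one, return it.
2. For each kernel state q, letter b, u in U_q and v in U_δ(q,b),
   ask Conflict(ub, v).
3. For each u in I and v in U_δ(q0,u), ask Conflict(u, v).
4. If some query found a conflict, return whichever of its two labeled
   strings H misclassifies. Otherwise return None.
```
**Figure 1** The procedure Check$(H)$.

### 4.1 Check Example

Let $\Sigma=\{a\}$ and $B=B_2$, and let $H$ be the two-state DFA for $(aa)^*$. We may take $U_{\rm even}=\{\varepsilon,a^2,a^4\}$ and $U_{\rm odd}=\{a,a^3,a^5\}$. Consider the following Teacher, which is blank on $B_2$ and labels all other longer strings $-$.

| length | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|---|
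| $t$ | + | □ | □ | − | □ | − | + | − | □ | − | − |

Step 1 finds no error. Neither does Conflict$(a^2,\varepsilon)$, the only comparison suggested by an ordinary table, because the blank at $a^8$ hides the change. But Step 2 also asks Conflict$(a^4,\varepsilon)$. The suffix $a^6$ is a witness, and Check returns the counterexample $a^{10}$.

## 5 Correctness of Check

We first show that the chosen access strings never lead to an error.

▶ **Lemma 7.** *Suppose that $(*)$ holds and Check$(H)$ returns None. Then $t(ue)\in\{\Box,H(ue)\}$ for every kernel state $q$, every $u\in U_q$, and every $e$.*

**Proof.** We use induction on $|e|$. Step 1 covers $e=\varepsilon$. Let $e=be'$ with $b\in\Sigma$. By $(*)$, some $v\in U_{\delta(q,b)}$ has $ve'$ known. By induction, $t(ve')=H(ve')$, and this equals $H(ube')$ because $v$ and $ub$ reach the same state. Step 2 found no conflict between $ub$ and $v$, so $t(ube')$ is either blank or equal to this value. ◀

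▶ **Theorem 8** (Validity using Conflict). *If $(*)$ holds, then Check$(H)$ returns None when $H$ is valid and a counterexample otherwise. Hence, if $B$ has pump bound $r$, an algorithm given $r$ finds a minimum-size valid DFA for every Teacher in $\mathcal T(B)$, using Membership and Conflict.*

**Proof.** The two arguments of each Conflict query reach the same state of $H$. So $H$ gives the same verdict on the two oppositely labeled strings of a conflict, and it misclassifies one of them. Every string returned is thus a counterexample.

Suppose that Check returns None, and let $w$ be known. If $w\in P$, Step 1 shows that $H(w)=t(w)$. Otherwise $w=ue$ with $u\in I$. By $(*)$, some $v\in U_{\delta(q_0,u)}$ has $ve$ known. By Step 3 and Lemma 7,
$$t(w)=t(ve)=H(ve)=H(w).$$
Hence $H$ is valid.

For the last claim, run Check on all DFAs in order of size. Alternatively, use it to answer the Validity queries of $\mathtt L^\star_\Box$ [16]. ◀

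▶ Remark 9. With one more row test, the Learner need not know $B$ or $r$. The test asks for a suffix $e$ on which all strings of $U_q$ are blank. The Learner lengthens each chain $U_q$ until this test is passed, at which point $(*)$ holds. The resulting procedure never answers wrongly, on any Teacher, and it halts whenever the blanks are pump-bounded.

## 6 Weakening the Teacher

We now turn to what cannot be done. The starting point is that any terminating Learner contains a fixed, finite certificate for each regular language.

### 6.1 Validity Is Necessary

A *patch* is a map $\sigma\colon\Sigma^{\le\ell}\to\{+,-,\Box\}$. We write $t[\sigma]$ for the Teacher that follows $\sigma$ on strings of length at most $\ell$ and follows $t$ elsewhere. If $t\in\mathcal T(B)$ and the blanks of $\sigma$ lie in $B$, then $t[\sigma]\in\mathcal T(B)$.

▶ **Theorem 10** (Certificates). *Let $\mathcal Q$ tolerate $B$, and let $L$ be regular. There are a patch $\sigma$ on some $\Sigma^{\le\ell}$, with blanks in $B$, and a finite set $\Phi\subseteq\mathcal Q$ such that for every $t\in\mathcal T(B)$,*
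$$t[\sigma]\text{ passes every test in }\Phi\iff t\text{ agrees with }L\text{ on all known strings longer than }\ell.$$

**Proof.** Fix a Learner witnessing tolerance. Let $V$ be the set of Teachers in $\mathcal T(B)$ for which $L$ is valid. Such a Teacher is determined by its set of blanks, so in the product topology $V$ is a copy of the compact metrizable space $\{0,1\}^B$.

Call a transcript *legal* for a Teacher if that Teacher could give all the answers in it. The Teachers for which a given finite transcript is legal form a closed set. Indeed, a Membership answer or a returned violation fixes finitely many labels, and an answer None excludes a union of open sets.

The Learner has countably many halting transcripts, and each member of $V$ has a legal one. By the Baire category theorem, one of these countably many closed sets has nonempty interior in $V$. So there are a halting transcript $\tau$, a Teacher $t_0\in V$ and a length $\ell$ such that $\tau$ is legal for every member of $V$ that agrees with $t_0$ on $\Sigma^{\le\ell}$.

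Increase $\ell$ so that all labels reported in $\tau$ concern strings in $\Sigma^{\le\ell}$. Let $\sigma$ be the restriction of $t_0$ to that set, let $\Phi$ be the tests answered None in $\tau$, and let $G$ be the output of $\tau$. Then $\tau$ is legal for $t[\sigma]$ exactly when $t[\sigma]$ passes $\Phi$.

($\Leftarrow$) Here $t[\sigma]\in V$, so $\tau$ is legal for it.

($\Rightarrow$) Since $\tau$ is legal for $t[\sigma]\in\mathcal T(B)$, the DFA $G$ is valid for $t[\sigma]$. By the first direction, the same holds with the blank-free Teacher $L$ in place of $t$. Thus $G$ agrees with $L$ on all strings longer than $\ell$, and with $t$ on the known ones. ◀

Call $\mathcal Q$ *patchable* if, for each of its tests and each patch $\sigma$, a Learner can determine whether $t[\sigma]$ passes the test by posing finitely many tests from $\mathcal Q$ and Membership queries to $t$.

All the systems above are patchable. For Distinguish and general row tests, examine the suffixes in $\Sigma^{\le\ell}$ by Membership and add them to the exclusion set. For Conflict$(u,v)$, examine them likewise and ask Conflict$(ue,ve)$ for all $e$ of length $\ell+1$. For Validity, compare $\sigma$ with the hypothesis directly, and modify the hypothesis to agree with $t$ on short strings.

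▶ **Corollary 11.** *A patchable query system tolerates $B$ if and only if, for every DFA $H$, it admits a strategy that answers Validity$(H)$ for all Teachers in $\mathcal T(B)$.*

**Proof.** Given tolerance, apply Theorem 10 to $L(H)$. Test $t[\sigma]$ against $\Phi$, and examine $\Sigma^{\le\ell}$ by Membership. This decides whether $H$ is valid. If it is not, a Membership search finds a counterexample. Conversely, try all DFAs in order of size. ◀

The strategy is obtained nonconstructively. For $B=\Sigma^*$, the corollary says that no patchable query weaker than Validity guarantees termination.

▶ Remark 12. Without patchability there is an artificial exception. Enumerate the DFAs, starting with one for $\varnothing$. For each finite sample $S$ of positive and negative examples, form the test "$t$ extends $S$, and the first DFA consistent with $S$ is valid." Validity and Membership simulate these tests. They tolerate $\Sigma^*$, because finitely many examples refute all DFAs preceding the first valid one. But no finite transcript tells the all-blank Teacher from one with a single, sufficiently long negative example. So they cannot decide the validity of $\Sigma^*$.

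### 6.2 The Limit of Row Tests

The idea of the next proof is to hide a counter inside a long chain of blanks. If one link is cut out, the counter is wrong ever after, yet no row test in the certificate sees a new column.

▶ **Theorem 13.** *If $B$ is not pump-bounded, then row tests do not tolerate $B$.*

**Proof.** Fix $x$ and $y\ne\varepsilon$ such that $B$ contains arbitrarily long chains $xe,xye,\dots,xy^de$. Let $p=|y|$ and $\xi=xyyy\cdots$. Let $\lambda(w)$ be the length of the longest common prefix of $w$ and $\xi$. Note that $\lambda(xy^ie)=\lambda(xe)+ip$. Some residue $c\in\{0,\dots,p-1\}$ satisfies $\lambda(xe)\equiv c\pmod p$ for arbitrarily long chains. Define
$$L=\{w\mid\lambda(w)\equiv c\pmod{2p}\}.$$
This language is regular: a DFA follows $\xi$, counting modulo $2p$, and freezes at the first mismatch. Membership in $L$ alternates along each chain with residue $c$.

Suppose that row tests tolerate $B$, and take $\ell,\sigma,\Phi$ from Theorem 10. Let $R$ be at least $\ell$, at least $|x|$, and at least the length of every row string and excluded suffix in $\Phi$. Put $j=R+1$ and $d=2R+2$. Choose $e$ such that $\lambda(xe)\equiv c\pmod p$ and
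$$D=\{xy^ie\mid 0\le i\le d\}\subseteq B.$$

Let $t_1$ follow $\sigma$ on $\Sigma^{\le\ell}$, be blank on the longer strings of $D$, and follow $L$ elsewhere. Then $t_1\in\mathcal T(B)$, and $t_1$ passes $\Phi$ by Theorem 10. Put $g=y^je$, so that $|g|>R\ge\ell$.

*Claim: $t_1(ug)=t_1(uyg)$ whenever $|u|\le R$.*

Both strings are longer than $\ell$ and begin with $uy^j$. First suppose that $uy^j$ is not a prefix of $\xi$. Then both strings have the same value of $\lambda$. Neither lies in $D$, since canceling $e$ would make $uy^j$ a prefix of some $xy^i$. So their labels agree.

Now suppose that $uy^j$ is a prefix of $\xi$. Since $|uy^{j-1}|\ge|x|$, the part of $\xi$ after $uy^{j-1}$ has period $p$. It begins with $y$, so $\xi=uyyy\cdots$. Consequently
$$\lambda(ug)\equiv\lambda(uyg)\equiv c+|u|-|x|\pmod p.$$

- If $|u|\not\equiv|x|\pmod p$, then neither string lies in $L$ or in $D$, and both are labeled $-$.
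- If $|u|\equiv|x|\pmod p$, then $uy^j=xy^i$ with $0\le i\le j+R=d-1$. Both strings lie in $D$, and both are blank.

This proves the claim. We now cut out one link by defining
$$t_2(w)=\begin{cases}t_1(uyg)&\text{if } w=ug,\\ t_1(w)&\text{if } w\notin\Sigma^*g.\end{cases}$$

*(The Teacher $t_2$ is in $\mathcal T(B)$.)* If $L_1$ is regular and valid for $t_1$, then $(L_1\setminus\Sigma^*g)\cup\{ug\mid uyg\in L_1\}$ is regular and valid for $t_2$. If $t_2(ug)=\Box$, then $uyg\in D$, so $uy^{j+1}=xy^i$ for some $i\le d$. Comparing lengths gives $i\ge1$. Hence $ug=xy^{i-1}e\in B$. All other blanks of $t_2$ are blanks of $t_1$.

*(It passes $\Phi$.)* Consider the column of $t_2$ at a suffix $f$, restricted to the rows $u\in\Sigma^{\le R}$.

If $f=vg$, this is the column of $t_1$ at $vyg$. That suffix is too long to be excluded, so the pattern is not forbidden.

If $f\notin\Sigma^*g$, we show that it is the column of $t_1$ at $f$ itself. When $uf\notin\Sigma^*g$, the labels agree by definition. When $uf=u'g$, we have $|f|<|g|$ and so $|u'|<|u|\le R$. The labels then agree by the claim.

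In either case, a violation for $t_2$ would give one for $t_1$.

*(It disagrees with $L$.)* The string $w=xy^{d+1}e$ ends in $g$, and
$$t_2(w)=t_1(xy^{d+2}e)=L(xy^{d+2}e)\ne L(w).$$
So $w$ is known, longer than $\ell$, and mislabeled by $L$. Since $t_2=t_2[\sigma]$ passes $\Phi$, this contradicts Theorem 10. ◀

This completes the proof of Theorem 6.

### 6.3 A Landscape of Teacher Queries

Tolerance gives a common scale for the queries discussed in [16]. The first and third rows below are proved in this subsection.

| Available besides Membership | Tolerates $B$ exactly when |
|---|---|
| Distinguish | $B$ is finite |
| Conflict, or all row tests | $B$ is pump-bounded |
| An upper bound on the number of states | $B$ has no infinite regular subset |
| Validity | always |

For $k\ge2$, Example 5 shows that the four classes are strictly nested.

For Distinguish we can also identify the individual Teachers on which termination is possible. Call a Learner *sound* if it never returns an invalid DFA on a separable Teacher. We use a theorem of Büchi [9]: the strings derivable from a given string by finitely many prefix-rewriting rules form a regular language. In particular, each class of a finitely generated right congruence is regular.

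▶ **Theorem 14** (Distinguish). *For Learners with Membership and Distinguish:*

1. *One sound Learner returns a minimum-size valid DFA whenever $L_+$ and $L_-$ are regular.*
2. *If a sound Learner halts on a separable Teacher, then $L_+$ and $L_-$ are regular.*
3. *Distinguish tolerates $B$ if and only if $B$ is finite.*

**Proof.** (1) Distinguish$(\varnothing,u,v)$ decides whether two rows are equal. Starting from $\varepsilon$, explore one-letter extensions and keep one representative of each new row. If $L_+$ and $L_-$ are regular, there are finitely many rows. The search then ends with a three-valued automaton computing $t$, against which DFAs can be checked in order of size.

(2) Suppose the Learner halts on $t$ with output $H$. Let $\ell$ exceed the length of every string in the transcript. For each query Distinguish$(E,u,v)$ answered None, take all pairs $(ue,ve)$ with $|e|=\ell$. Let $\sim$ be the right congruence they generate. Then $t$ is constant on its classes, so we are done if it has finite index.

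Otherwise some class $K$ contains only strings longer than $2\ell$. Pick $w\in K$, and relabel all of $K$ with the opposite of $H(w)$. The new Teacher is separable because $K$ is regular. It still passes each query answered None. For $|e|\ge\ell$ we have $ue\sim ve$, and for $|e|<\ell$ both labels are unchanged. So the transcript remains legal while $H$ is invalid, contradicting soundness.

(3) If $B$ is finite, then (1) applies to every Teacher in $\mathcal T(B)$. Suppose $B$ is infinite and tolerated, and apply Theorem 10 to $L=\varnothing$. Discard from $\Phi$ the trivial tests with $u=v$. Let $R$ bound the lengths of its row strings and excluded suffixes, and choose $w\in B$ longer than $\ell+2R$.

The Teacher that follows $\sigma$ on short strings, is blank at $w$, and is negative elsewhere passes $\Phi$. So no row string $u$ of $\Phi$ is a prefix of $w$. Otherwise, writing $w=ue$, the suffix $e$ would distinguish $u$ from its partner. Hence no test in $\Phi$ reads the label of $w$. Changing that label to $+$ contradicts Theorem 10. ◀

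In particular, the Teacher with $L_+=(aa)^*$ and $L_-=(aaaa)^*a$, on which the procedure of [16] diverges, can be learned with Distinguish by a different procedure.

▶ **Theorem 15** (State bounds). *Suppose the Learner has only Membership, but is given some $n$ such that a valid DFA with at most $n$ states exists. It can return a valid DFA for every Teacher in $\mathcal T(B)$ and every such $n$ if and only if $B$ has no infinite regular subset. In that case it can return one of minimum size.*

**Proof.** Suppose $B$ has no infinite regular subset. For $\ell=0,1,\dots$, query $\Sigma^{\le\ell}$ and list the DFAs with at most $n$ states that fit the answers. Stop when all listed DFAs agree on all strings longer than $\ell$, and return a smallest one. One listed DFA is valid, so at that point all are.

The procedure stops because eventually only valid DFAs are listed. Any two of them differ on a regular subset of $B$, which is finite.

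Conversely, let $K\subseteq B$ be infinite and accepted by an $n$-state DFA. Run the Learner on the Teacher that is blank on $K$ and negative elsewhere, and let $H$ be its output. Give some unqueried $w\in K$ the label opposite to $H(w)$. The transcript remains legal, and one of $K$ and $\varnothing$ is valid, but $H$ is not. ◀

## 7 Learning without a Solver

The Learner of Theorem 8 searches through hypotheses. Some search is to be expected in general: finite sets are pump-bounded, and finding a smallest DFA consistent with a finite sample is NP-hard [12]. For strongly connected targets, we can avoid it.

▶ **Lemma 16.** *Let $B$ be pump-bounded and $t\in\mathcal T(B)$. If a valid DFA $G$ is strongly connected and minimal for its own language, then no valid DFA is smaller.*

**Proof.** Any valid $G'$ differs from $G$ on a regular subset of $B$, and hence on finitely many strings. So after any sufficiently long prefix, they have the same residual language. Each state of $G$ is reached by arbitrarily long prefixes, so $G'$ has at least as many residuals as $G$. ◀

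Repeating one letter eventually drives any DFA around a cycle. If we guess the length of that cycle, we obtain many access strings for a single state before knowing anything else about the target. Figure 2 tries all guesses.

```
Fix a letter a. For N = 1, 2, ... and p = 1, ..., N:
1. Let A = { a^(N+pi) | 0 ≤ i ≤ r(N) }. Write s ≈ s' if
   Conflict(αs, α's') returns None for all α, α' in A.
2. Start with S = {ε}. For each s in S, including those added later,
   and each letter b:
   a. If sb ≈ s' for some s' in S, add a b-transition from s to s'.
   b. Otherwise add sb to S, with a b-transition from s to sb.
   Abandon this round if |S| > N.
3. Make s accepting if t(αs) = + for some α in A.
4. For each choice of start state, take the reachable part and minimize.
   If the result is strongly connected and Check returns None, return it.
```
**Figure 2** Learning a strongly connected separator.

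▶ **Theorem 17** (Polynomial-time learning). *Let $B$ have pump bound $r$, given as an oracle. Suppose some strongly connected $n$-state DFA is valid for $t\in\mathcal T(B)$. Without knowing $n$, the algorithm of Figure 2 returns a minimum-size valid DFA. It uses $O(kn^4(r(n)+1)^2)$ queries and time polynomial in $k$, $n$ and $r(n)$. It only needs to know whether each Conflict query returns None.*

**Proof.** Any output is valid by Theorem 8 and has minimum size by Lemma 16.

Let $M$ be the given DFA. We may assume it is minimal for its language, since quotients of strongly connected DFAs are strongly connected. The state $q=\delta(q_0,a^n)$ lies on an $a$-cycle of some length $p\le n$. We show that round $(n,p)$ succeeds if no earlier round does.

In this round, every $\alpha\in A$ reaches $q$. For every string $z$, some $\alpha z$ is known, by Definition 4 with $x=\varepsilon$, $y=a^p$ and $e=a^nz$. Whenever $\alpha z$ is known, its label is the verdict of $M$ on $z$ from $q$.

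If $\delta(q,s)=\delta(q,s')$, then $s\approx s'$ because $M$ is valid. Otherwise some suffix $e$ separates these two states. Choosing $\alpha,\alpha'$ with $\alpha se$ and $\alpha's'e$ known gives a conflict. Hence
$$s\approx s'\iff\delta(q,s)=\delta(q,s').$$
So Steps 2 and 3 build a copy of the part of $M$ reachable from $q$, which is all of $M$. One choice in Step 4 is therefore $M$ itself.

There are at most $n^2$ rounds. Each makes $O(kn^2)$ evaluations of $\approx$ and at most $n$ calls to Check on strongly connected DFAs. All queried strings have length $O(n(r(n)+1))$. The bounds follow. ◀

The same Teachers cannot be learned efficiently in the original iMAT interface, however powerful the Solver. Let the *size* of a string be its length plus one, and the size of a DFA its number of states. The proof uses Angluin's approximate fingerprints [3], together with a password that hides the strong connectivity.

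▶ **Theorem 18** (Validity is slower). *Let $\Sigma=\{0,1\}$, and let $n$ be sufficiently large. Suppose a Learner with Membership and Validity returns a valid DFA for every Teacher in $\mathcal T(B_2)$ that has a valid strongly connected DFA with at most $n$ states. Then on one such Teacher, its queries and output have total size $2^{\Omega(\sqrt n)}$, even though all counterexamples have length $O(n)$.*

**Proof.** Let $m$ be a power of two. Write a string of length $2m^2$ as $z_1z_1'\cdots z_mz_m'$, with blocks of length $m$. Call it *equal* if $z_j=z_j'$ for all $j$. Call it *far* if, for all $j$, the blocks $z_j$ and $z_j'$ differ in at least $m/4$ positions. Let $t^*$ label equal strings $+$, far strings $-$, other strings of this length $\Box$, and strings of all other lengths $-$.

*Small DFAs are invalid for $t^*$.* Put $K=\exp(m/8)$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a $1/K$ fraction of $\{0,1\}^m$. So greedy selection gives at least $K$ blocks at pairwise distance at least $m/4$. From any state of a DFA with fewer than $K$ states, two such blocks $z\ne z'$ lead to the same state. Then so do $zz$ and $z'z$. Repeating this $m$ times gives an equal string and a far string that reach the same state. The DFA misclassifies one of them.

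*The Teachers.* For $\theta\in\{1,\dots,m\}^m$, let $P_\theta$ consist of the strings of length $2m^2$ in which $z_j$ and $z'_j$ agree at position $\theta_j$, for every $j$. For $\pi\in\{0,1\}^m$, define a DFA $M_{\theta,\pi}$ with two phases.

- It first reads $2m^2$ letters, and enters its only accepting state at that moment if they form a string of $P_\theta$.
- It then reads blocks of length $m$, rejecting throughout, and returns to its start state after the first block equal to $\pi$.

The DFA stores a position and a constant number of bits. So it has $O(m^2)$ states, and it is strongly connected. We choose $m=\Theta(\sqrt n)$ so that it has at most $n$ states.

Let $t_{\theta,\pi}$ follow $t^*$ at length $2m^2$, except that far strings in $P_\theta$ become blank. At all other lengths, let it follow $M_{\theta,\pi}$. Then $M_{\theta,\pi}$ is valid for $t_{\theta,\pi}$, and all blanks lie in $B_2$.

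Choose $\theta$ and $\pi$ uniformly at random. A far string lies in $P_\theta$ with probability at most $(3/4)^m$. A string $w$ of another length is accepted only if it contains $\pi$, which has probability at most $|w|2^{-m}$. Thus
$$\Pr[t_{\theta,\pi}(w)\ne t^*(w)]\le\begin{cases}(3/4)^m&\text{if }|w|=2m^2,\\ |w|\,2^{-m}&\text{otherwise.}\end{cases}$$

*The run.* Simulate the Learner against $t^*$, answering Validity queries with equal or far counterexamples. Stop when it halts, or just before the total size would reach $K$. If it halts within this budget, choose such a counterexample to its output as well.

By the union bound, the probability that $t_{\theta,\pi}$ differs from $t^*$ on some queried string or chosen counterexample is at most $K(3/4)^m<1$. So for some $\theta,\pi$, the run is legal for $t_{\theta,\pi}$ and any output within the budget is invalid. The Learner must therefore reach total size $K=2^{\Omega(\sqrt n)}$. ◀

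Since $B_2$ has pump bound $2$, Theorem 17 learns all these Teachers in time polynomial in $n$.

## 8 Related Work

**Learning from incomplete teachers.** The closest work is that of Moeller et al. [16]. Lemma 7 adapts the suffix-by-suffix argument of their Theorem 15, and Theorem 14 extends their Corollary 17 from finite to regular example sets. Earlier learners for separating automata appear in [13, 15]. Chen et al. [10] first learn a three-valued automaton, a route that we reuse in Theorem 14(1). Recently, Laumen, Snel, and Vaandrager [14] gave a faster iMAT learner, and Stan, Pommellet, and Jacquot [17] extended the framework to inductive constraints. These algorithms retain a Validity or containment query. We know of no earlier characterization of the blank sets for which it can be dispensed with.

**Apartness.** The relation tested by Conflict is the *apartness* of $L^\sharp$ [18], used with blanks in [14]. There it is computed from the Learner's finite observations. Here it is a query about all of the Teacher's knowledge.

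**Missing answers.** Angluin and Slonim [5] introduced randomly omitted membership answers, and Bshouty and Owshanko [8] learn DFAs in that model. Angluin, Kriķis, Sloan, and Turán [4] allow adversarial omissions, at a cost that depends on the size of the omitted set. These models keep equivalence queries. Theorem 15 extends Angluin's termination result for a known number of states [1] to Teachers with blanks.

**Techniques.** The category argument of Theorem 10 is in the spirit of the locking sequences of Blum and Blum [7]. Repeating an input and finding its period, in order to revisit one state, was used against noisy outputs by Dean et al. [11]. The equal and far strings of Theorem 18 follow Angluin's lower bound for equivalence queries [3].

## 9 Discussion

For row comparisons, the boundary of termination is pump-boundedness, and pairs of rows already reach it. Beyond that boundary a Teacher needs some other kind of query. By Corollary 11, any patchable test that succeeds there also provides Validity on the same Teachers.

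Several questions remain. Row tests vary only the suffix. Tests that place strings in two-sided contexts may tolerate more, and we have not characterized them. Theorem 15 concerns an upper bound on the number of states rather than the exact minimum. Outside the strongly connected case, the sets $P$ and $I$ used by Check can be exponentially large. Finally, our results are theoretical. It would be useful to find Teachers for which Conflict is cheap to implement and to measure whether the separation of Section 7 appears in practice.
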